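\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loc}{\mathrm{loc}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}

\noindent AMS 49J52, 28A15, 42B25, 26B25

\begin{center}
{\large\bf THE AVERAGES THAT GIVE EXACT SUBDIFFERENTIALS\\
OF THE FIRST AND SECOND ORDERS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Prudnikov defined subdifferentials of the first and second orders through
Steklov averages over shrinking sets. We ask which averages may be used if
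these subdifferentials are to equal the ordinary derivatives almost
everywhere. It is proved that an arbitrary system of positive averages in
$\R^n$, $n\ge2$, recovers the gradients of all Lipschitz functions if and only
if it recovers all bounded functions. A system that recovers all gradients
lying in a rearrangement invariant space $X$ recovers every $g$ with
$g^{**}\in X$. A system that recovers the Hessians of all convex functions
recovers $L^n$. Neither class can be replaced by a larger rearrangement
invariant space. For a dilation invariant family of convex bodies, the
subdifferential of the second order is exact on convex functions if and only
if the family has bounded eccentricity.

\section{Introduction}

A Lipschitz function has a gradient almost everywhere (a.e.), and a convex
function has a Hessian a.e. One would like a generalized derivative to agree
with them. The Michel--Penot subdifferential \cite{MP} equals the gradient
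a.e., while the Clarke subdifferential \cite{Cl} need not. Prudnikov \cite{P}
proposed a construction that treats the two orders alike. One averages $f$
once or twice over a small set $D$, differentiates the average, and takes the
convex hull of the limits as $D$ shrinks.

The sets allowed in \cite{P} cannot degenerate. On a region of constancy,
conditions 1--3 of \cite[Section 2]{P} force the convex set $D(x)$ to contain
a ball of radius $|x-x_0|$ and to have diameter at most $k|x-x_0|$. Thin
bodies nevertheless enter the proof of \cite[Theorem 2.2]{P}, and they appear
whenever a function is smoothed with independent steps in the coordinates.
This suggests a question. \emph{For which averages do the subdifferentials
obtained in this way equal the derivatives a.e.?}

For arbitrary integrands this is the classical problem of differentiation of
integrals \cite{Gu}. Boxes parallel to the axes differentiate
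$L(\log L)^{n-1}$ \cite{JMZ}, but not $L^1$ \cite{Sa}, and not the Hardy
space $H^1$ \cite{St2}. Rectangles of all directions do not even
differentiate $L^\infty$. Moriy\'on \cite[Appendix III]{Gu} showed that a
homothety invariant basis of symmetric convex sets differentiates $L^1$ only
if its eccentricity is bounded. Smoothness of the integrand is known to
compensate for bad shapes \cite{St1,Mu}. Our integrands have no extra
smoothness, but they are gradients or positive semidefinite Hessians. As far
as we know, it has not been asked how much these constraints help.

In $L^p$, $1<p<\infty$, they do not help, because every function is locally
the divergence of a $W^{1,p}$ field. This argument is unavailable for
Lipschitz functions, since a bounded function need not be the divergence of a
Lipschitz field \cite{Pr,McM}. It also fails in $L^1$ and for convex
functions. We answer the question in all these cases. The table gives the
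largest rearrangement invariant space that a system of averages is forced to
differentiate. No invariance or measurability of the system is assumed.

\begin{center}
\begin{tabular}{l|l|l}
If it differentiates & it differentiates & \\ \hline
gradients of Lipschitz functions & $L^\infty$ & Corollary \ref{c:dens}\\
gradients of $W^{1,1}$ functions & $L\log L$ & Corollary \ref{c:ri}\\
gradients, or Hessians, lying in $X$ & $\{g: g^{**}\in X\}$ & Corollary \ref{c:ri}\\
Hessians of convex functions & $L^n$ & Theorems \ref{t:Ln}, \ref{t:Lnsharp}
\end{tabular}
\end{center}

In Section 4 we return to convex bodies. For dilation invariant families the
bound on eccentricity implicit in \cite{P} turns out to be necessary at the
second order, although it is not necessary at the first. In particular, a
counterexample of the Saks--Moriy\'on type can be chosen to be the Laplacian
of a convex $C^1$ function.

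The positive results come from replacing the equation $\Delta u=g$ by an
inequality. The idea that positivity repairs the failure of singular integral
estimates in $L^1$ goes back to Allard \cite{Al}. It is central in \cite{DR}
and is made quantitative in \cite[Section 2.2]{BW}. The closest result to our
Lemma \ref{l:maj} that we know is due to Huang, Bian and Li
\cite[Theorem 4.1]{HBL}, who construct Lipschitz fields whose divergence is
positive on a given small set and only slightly negative elsewhere. See also
\cite{DM} for singular measures. We need a version for Hessians and unbounded
data. The use of the Monge--Amp\`ere equation in Theorem \ref{t:Ln} is the
one familiar from the transport proof of the isoperimetric inequality. Bases
whose sets share small cores go back to Hayes \cite{Ha}, and random
translations are used as in \cite{Ste2}.

\section{The subdifferential of the first order}

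Throughout, $n\ge2$, $Q_0=[0,1)^n$, and $C$ denotes constants depending only
on $n$. We write $|B|$ for the Lebesgue measure of $B$, $1_B$ for its
indicator, and $\av{g}{B}$ for the mean of $g$ over $B$. Dyadic cubes are
half-open, and $\eps Q$ is the cube concentric with $Q$ whose side is $\eps$
times that of $Q$. The distributional Hessian is $\nabla^2f$. When it is a
measure, $f''$ is the density of its absolutely continuous part. For convex
$f$ this measure is positive semidefinite, and by Alexandrov's theorem $f$
has a second order Taylor expansion with matrix $f''(x)$ at a.e.\ $x$
\cite[Chapter 6]{EG}.

\begin{defi}
An averaging system $\A$ assigns to each $x\in\R^n$ a family $\A(x)$ of
bounded Borel probability densities, among which are densities supported in
arbitrarily small balls about $x$. We write $k\to x$ if $k\in\A(x)$ is
supported in $B(x,r)$ and $r\to0$. The system differentiates a scalar or
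vector Radon measure $\nu$ if, for a.e.\ $x$,
$$\lim_{k\to x}\int k\,d\nu=\nu'(x),$$
where $\nu'$ is the density of the absolutely continuous part of $\nu$.
A function $g$ is identified with $g\,dx$. If each $k\in\A(x)$ has the form
$1_B/|B|$ with $x\in B$, the system is a differentiation basis.
\end{defi}

Let $\Phi_\A f(x)$ and $\Psi^2_\A f(x)$ be the convex hulls of the limit
points, as $k\to x$, of $\int k\,\nabla f$ and $\int k\,d(\nabla^2f)$.
The first and second Steklov averages over a set $D$ are
$$\varphi_D(x)=\av{f}{x+D},\qquad \psi_D(x)=\av{\varphi_D}{x+D},$$
where we keep the same set in both integrations. Their derivatives are
\begin{equation}\label{e:stek}
\varphi_D'(x)=\av{\nabla f}{x+D},\qquad
\psi_D''(x)=\int k_D(y-x)\,d(\nabla^2f)(y),\qquad k_D=\frac{1_D*1_D}{|D|^2}.
\end{equation}
With this convention the sets $\partial\varphi_D(x_0)$ and
$\partial^2\psi_D(x_0)$ of \cite{P} have the form $\Phi_\A f(x_0)$ and
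$\Psi_\A^2f(x_0)$. We call $\Phi_\A f$ or $\Psi_\A^2f$ \emph{exact} if $\A$
differentiates $\nabla f$ or $\nabla^2f$, respectively. For a bounded
derivative this means that the subdifferential equals $\{f'(x)\}$ or
$\{f''(x)\}$ a.e. For an unbounded one it also excludes escape of the
averages to infinity.

Let $g^*$ be the decreasing rearrangement of $|g|$, and
$g^{**}(t)=t^{-1}\int_0^tg^*$. Let $X$ be a rearrangement invariant (r.i.)
Banach function space on $(0,1)$ in the sense of \cite{BS}, with associate
space $X'$. We use the Hardy--Littlewood inequality
$\int|g_1g_2|\le\int g_1^*g_2^*$ and the following facts
\cite[Chapters 1, 2]{BS}.
\begin{enumerate}
\item $L^\infty\subset X\subset L^1$.
\item If $g_1^{**}\le g_2^{**}$ and $g_2\in X$, then $g_1\in X$.
\item $g\in X$ if and only if $\int_0^1g^*h<\infty$ for every nonnegative
nonincreasing $h\in X'$.
\end{enumerate}
Put
$$\widetilde X=\{g\in L^1(0,1): g^{**}\in X\}.$$
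Then $\widetilde X=X$ for $X=L^p$, $1<p\le\infty$, and for $X=\exp L$, while
$\widetilde{L^1}=L\log L$. A function $g$ on $\R^n$ belongs to $X_\loc$ if
$(g1_Q)^*\in X$ for each unit cube $Q$ with sides parallel to the axes.
The class $\widetilde X_\loc$ is defined in the same way.

We begin with two lemmas on the torus $\T^n=\R^n/\mathbb Z^n$. Let $R_{ij}$
be the operator with multiplier $m_im_j/|m|^2$ for $m\ne0$, and $0$ for
$m=0$. For $F\in L^2(\T^n;\R^{n\times n})$ put $TF=\sum R_{ij}F_{ij}$. Then
$\int TF=0$, and the adjoint is given by $T^*p=\nabla^2u$, where
$\Delta u=p-\int p$. Both are Calder\'on--Zygmund operators, so they are
bounded on $L^2$ and of weak type $(1,1)$.

\begin{lem}\label{l:dual}
There is $C_0=C_0(n)>1$ with the following property. If $F\in L^2$, $a\in\R$
and $\mu=a+TF\ge0$, then for every bounded $g\ge0$
$$\int g\mu\le C_0\Big(a\int g+\int_0^1F^*g^{**}\Big).$$
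\end{lem}
{\bf Proof.} We have $g=\int_0^\infty1_{\{g>\lambda\}}d\lambda$ and
$g^{**}=\int_0^\infty(1_{\{g>\lambda\}})^{**}d\lambda$. It is therefore enough
to show, for a set $E$ of measure $t>0$, that
$$\int_E\mu\le C(at+N),\qquad N=\int_0^tF^*(s)\,ds+t\int_t^1F^*(s)\,\frac{ds}s .$$
Since $\int\mu=a$, we may assume that $t$ is small. We may also assume $N>0$.

Write $F=F_1+F_2$, where $F_1=F1_{\{|F|>F^*(t)\}}$. Then $\|F_1\|_1\le N$ and
$F_2^*\le\min(F^*,F^*(t))$. The Calder\'on--Zygmund decomposition at height
$N/t$ \cite[Chapter II]{Ste} gives $F_1=F_0+b$ and a set $\Omega$, the union
of the enlarged bad cubes, such that
$$\|F_0\|_2^2\le CN^2/t,\qquad |\Omega|\le Ct,\qquad
\int_{\T^n\setminus\Omega}|Tb|\le CN .$$
Put $U=E\cup\Omega$, so that $|U|\le Ct$. Because $\mu\ge0$,
$$\int_E\mu\le\int_U\mu=a|U|+\int_UTF_0+\int_UTb+\int_UTF_2 .$$
The first term is at most $Cat$. The second is at most $CN$ by the
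Cauchy--Schwarz inequality. The third equals $-\int_{\T^n\setminus U}Tb$, as
$Tb$ has mean zero, and so is at most $CN$. For the fourth, let $W=T^*1_U$.
The $L^2$ bound gives $\int_0^tW^*\le Ct$, and the weak type bound gives
$W^*(s)\le Ct/s$. Hence
$$\int_UTF_2=\int F_2\cdot W\le CtF^*(t)+Ct\int_t^1F^*(s)\frac{ds}s\le CN.
\qquad\Box$$

\begin{lem}\label{l:maj}
Let $g\ge0$ on $\T^n$ and $g^{**}\in L^1(0,1)$. There is
$u\in W^{2,1}(\T^n)$ such that
\begin{equation}\label{e:maj}
\Delta u\ge g-C_0\int g,\qquad
\int_E|\nabla^2u|\le C_0\int_0^{|E|}g^{**}\quad\text{for all measurable }E.
\end{equation}
\end{lem}
{\bf Proof.} Suppose first that $g$ is bounded and $\bar g=\int g>0$. In
$L^2(\T^n;\R^{n\times n})$ consider
\begin{align*}
\mathcal K&=\Big\{H:\ \int_E|H|\le C_0\int_0^{|E|}g^{**}\text{ for all }E\Big\},\\
\mathcal L&=\{\nabla^2u:\ u\in W^{2,2},\ \Delta u\ge g-C_0\bar g\}\\
&=\Big\{T^*(g+p):\ p\in L^2,\ p\ge0,\ \int p=(C_0-1)\bar g\Big\}.
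\end{align*}
Both sets are nonempty, closed and convex. The first is bounded in
$L^\infty$, hence weakly compact. If they are disjoint, there is $F\in L^2$
with
\begin{equation}\label{e:sep}
\sup_{H\in\mathcal K}\int F\cdot H<\inf_{H\in\mathcal L}\int F\cdot H
=\int g\,TF+(C_0-1)\,\bar g\,\operatorname*{ess\,inf}TF .
\end{equation}
By Ryff's theorem \cite[Chapter 2]{BS}, $|F|=F^*\circ\tau$ for a measure
preserving map $\tau:\T^n\to(0,1)$. Taking $H=C_0(g^{**}\circ\tau)F/|F|$, with
$H=0$ where $F=0$, we see that the left side of (\ref{e:sep}) is at least
$C_0\int F^*g^{**}$. In particular $a=-\operatorname{ess\,inf}TF$ is finite.
With $\mu=a+TF\ge0$, the right side equals $\int g\mu-C_0a\bar g$. This
contradicts Lemma \ref{l:dual}. So $\mathcal K$ meets $\mathcal L$, which is
(\ref{e:maj}).

For general $g$, let $u_m$ be a solution with mean zero for $\min(g,m)$. The
second inequality in (\ref{e:maj}) makes the Hessians $\nabla^2u_m$
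equi-integrable. Along a subsequence $u_m$ converges in $W^{1,1}$ and
$\nabla^2u_m$ converges weakly in $L^1$. Both inequalities pass to the limit.
$\Box$

\medskip
The next lemma explains why an inequality for $\Delta u$ is enough.

\begin{lem}\label{l:sand}
Let $g\in L^1_\loc$. Suppose that for each open unit cube $Q$ and each
$\eps>0$ there are a continuous function $\theta$ and a Radon measure $\nu$,
differentiated by $\A$, such that $\nu\ge|g-\theta|\,dx$ on $Q$ and
$\nu(Q)<\eps$. Then $\A$ differentiates $g$.
\end{lem}
{\bf Proof.} The densities are nonnegative, so at a.e.\ $x\in Q$
$$\limsup_{k\to x}\Big|\int kg-g(x)\Big|\le\nu'(x)+|\theta(x)-g(x)|\le2\nu'(x).$$
The set of $x\in Q$ where the left side exceeds $\delta>0$ has outer measure
at most $2\eps/\delta$. This set does not depend on $\eps$, so it is null.
$\Box$

\begin{thm}\label{t:ri}
Suppose that $\A$ differentiates $\nabla f$ for every $f\in W^{1,1}_\loc$
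with $|\nabla f|\in X_\loc$, or only that it differentiates $\Delta v$ for
every $v\in W^{2,1}_\loc$ with $|\nabla^2v|\in X_\loc$. Then $\A$
differentiates every $g\in\widetilde X_\loc$.
\end{thm}
{\bf Proof.} The first hypothesis, applied to the functions $\partial_iv$,
implies the second. Fix a unit cube $Q$ and $\eps>0$. Choose a bounded
continuous $\theta$ such that $g_0=|g-\theta|1_Q$ has integral less than
$\eps/C_0$. Then $g_0^{**}\le(g1_Q)^{**}+\|\theta\|_\infty$, so
$g_0^{**}\in X$. Identify $Q$ with $\T^n$, take the periodic function $u$ that
Lemma \ref{l:maj} gives for $g_0$, and put
$$v(x)=u(x)+\frac{C_0}{2n}\,|x|^2\int g_0 .$$
By (\ref{e:maj}) and fact 2, $|\nabla^2v|\in X_\loc$. Also $\Delta v\ge g_0$
on $Q$, and $\int_Q\Delta v=C_0\int g_0<\eps$. Apply Lemma \ref{l:sand}.
$\Box$

\begin{cor}\label{c:dens}
For every averaging system the following are equivalent.

(a) $\Phi_\A f(x)=\{f'(x)\}$ a.e., for every Lipschitz function $f$.

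(b) $\Psi^2_\A f(x)=\{f''(x)\}$ a.e., for every convex $f$ with Lipschitz
gradient.

(c) $\A$ differentiates every bounded measurable function.
\end{cor}
{\bf Proof.} Clearly (c)$\Rightarrow$(a)$\Rightarrow$(b). For bounded $g$, the
functions $v$ in the preceding proof have globally bounded Hessians. Adding a
multiple of $|x|^2$ makes them convex and changes $\Delta v$ by a constant.
So under (b) the system differentiates these Laplacians, and (c) follows.
$\Box$

\medskip
For a differentiation basis, (c) says that it is a density basis \cite{Gu}.
We now show that Theorem \ref{t:ri} is sharp for every $X$.

\begin{thm}\label{t:risharp}
Let $g=g^*\in L^1(0,1)\setminus\widetilde X$. There are a differentiation
basis and a function $G\ge0$, vanishing outside $Q_0$ and with $G^*\le g$,
having the following properties. The basis differentiates $\nabla f$ for every
$f\in W^{1,1}_\loc$ with $|\nabla f|\in X_\loc$. The averages of $G$ tend to
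$+\infty$ on a set of measure at least $1/2$.
\end{thm}
{\bf Proof.} \emph{Choice of the parameters.} By fact 3 there is a nonnegative
nonincreasing $h\in X'$ with $\int_0^1hg^{**}=\infty$. For $j\ge0$ let
$t_j=2^{-nj}$ and $\gamma_j=g^{**}(t_j)$, and for $j\ge2$ let
$h_j=h(t_{j-1})$. The function $g^{**}$ is unbounded, so $\gamma_j$ increases
to $\infty$. Moreover $\sum t_jh_j\gamma_j=\infty$, because
$\int_{t_j}^{t_{j-1}}hg^{**}\le4^nt_{j+1}h_{j+1}\gamma_{j+1}$. Choose
successively integers $2\le a_1\le b_1<a_2\le b_2<\dots$ such that
\begin{gather*}
t_{a_i-1}\le2^{-i-1},\qquad \gamma_{a_i}\ge2i^2,\qquad
s_i:=\sum_{j=a_i}^{b_i}t_jh_j\gamma_j\ge i,\\
\int_0^{t_{a_{i+1}}}g\le\frac12\int_0^{t_{b_i}}g .
\end{gather*}
For $a_i\le j\le b_i$ put $p_j=t_jh_j\gamma_j/s_i$ and $w_j=i/\gamma_j$. Then
\begin{equation}\label{e:pw}
\sum_{j=a_i}^{b_i}p_j=1,\qquad w_j\le\frac1{2i},\qquad p_jw_j\le t_jh_j .
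\end{equation}

\emph{The basis.} Write $Q^j=2^{-j}Q$, so that $|Q^j|=t_j|Q|$. Let $K_0=Q_0$.
Given $K_{i-1}$, a finite union of dyadic cubes, divide it into a finite
family $\mathcal Q_i$ of dyadic cubes of side at most $2^{-i}$, and put
$$K_i=K_{i-1}\setminus\bigcup_{Q\in\mathcal Q_i}Q^{a_i-1}.$$
The set $K=\bigcap K_i$ has measure at least $1/2$. Divide each
$Q\in\mathcal Q_i$ into Borel sets $P_{Q,j}$, $a_i\le j\le b_i$, of measures
$p_j|Q|$.

Let $x\in K$. For each $i$ there is one pair $(Q,j)$ with $Q\in\mathcal Q_i$
and $x\in P_{Q,j}$. The point $x$ lies outside the closure of $Q^j$. So we can
choose a closed half-ball $A_i(x)$ centered at $x$, disjoint from $Q^j$, and of
such a size that
$$B_i(x)=A_i(x)\cup Q^j\qquad\text{satisfies}\qquad |Q^j|=w_j|B_i(x)| .$$
Since $|B_i(x)|=t_j\gamma_j|Q|/i\le\|g\|_1|Q|$, the diameters of the sets
$B_i(x)$ tend to zero. These sets form the basis at $x$. At points outside $K$
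we use centered balls.

\emph{The function $G$.} Let $Q\in\mathcal Q_i$ have center $z$ and side $r$.
Put
$$G(y)=g\big((2|y-z|_\infty/r)^n\big)\qquad\text{for }y\in Q^{a_i}\setminus Q^{a_{i+1}}.$$
These sets are pairwise disjoint as $i$ and $Q$ vary. Put $G=0$ elsewhere. For
$\lambda\ge0$,
$$|\{G>\lambda\}|\le\sum_i|\{g>\lambda\}\cap(t_{a_{i+1}},t_{a_i})|\le|\{g>\lambda\}|,$$
so $G^*\le g$. For $a_i\le j\le b_i$ we have
$\av{G}{Q^j}=t_j^{-1}\int_{t_{a_{i+1}}}^{t_j}g\ge\gamma_j/2$. Therefore
$\av{G}{B_i(x)}\ge w_j\gamma_j/2=i/2$ for all $x\in K$.

\emph{Gradients.} The only property of gradients that we need is
\begin{equation}\label{e:shell}
\Big|\int_{Q^j}\nabla f\Big|\le C\int_{Q^{j-1}\setminus Q^j}|\nabla f| .
\end{equation}
To prove it, put the origin at the center of $Q$. Rescale a fixed cutoff to
obtain a smooth $\eta$ that equals $1$ on $Q^j$ and is supported inside
$Q^{j-1}$. Given $l$, choose $m\ne l$. The field
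$\partial_m(\eta y_m)e_l-\partial_l(\eta y_m)e_m$ is divergence free, is
bounded by $C$, and equals $e_l$ on $Q^j$. Its scalar product with $\nabla f$
has integral zero, and (\ref{e:shell}) follows.

For $x\in K\cap P_{Q,j}$, $Q\in\mathcal Q_i$, we have
$$\av{\nabla f}{B_i(x)}=(1-w_j)\av{\nabla f}{A_i(x)}+\rho_i(x),\qquad
\rho_i(x)=w_j\av{\nabla f}{Q^j}.$$
The first term tends to $\nabla f(x)$ at Lebesgue points. For
$a_i\le j\le b_i$ let $S_j=\bigcup_{Q\in\mathcal Q_i}(Q^{j-1}\setminus Q^j)$.
All these sets are pairwise disjoint, $|S_j|\le t_{j-1}-t_j$, and $h\ge h_j$
on $(t_j,t_{j-1})$. Hence $(\sum h_j1_{S_j})^*\le h$ a.e. By (\ref{e:pw}) and
(\ref{e:shell}),
$$\sum_i\int_K|\rho_i|\le C\sum_i\sum_{j=a_i}^{b_i}h_j\int_{S_j}|\nabla f|
\le C\int_0^1h\,(|\nabla f|1_{Q_0})^*<\infty .$$
So $\rho_i\to0$ a.e.\ on $K$, and the basis differentiates $\nabla f$. $\Box$

\medskip
The rows of a Hessian are gradients, so the two theorems give the following.

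\begin{cor}\label{c:ri}
Let $X,Y$ be r.i.\ spaces. Every averaging system that differentiates all
gradients in $X_\loc$ differentiates $Y_\loc$ if and only if
$Y\subset\widetilde X$. The same holds with Hessians in place of gradients. In
particular, differentiation of gradients of $W^{1,1}_\loc$ functions forces
that of $L\log L$, and of no larger r.i.\ space.
\end{cor}

\section{The subdifferential of the second order}

Corollary \ref{c:dens} describes the systems that are exact on convex
functions with bounded Hessians. We now ask for exactness on all convex
functions. The answer involves the dimension.

We use the theorem of Brenier \cite{Br} and McCann \cite[Theorem 4.4]{McC} in
the following form. If $\rho\ge0$ is integrable with compact support and
$\int\rho=|B(0,R)|>0$, then there is an $R$-Lipschitz convex function $f$ on
$\R^n$ whose gradient carries $\rho\,dx$ to Lebesgue measure on $B(0,R)$, and
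$\det f''=\rho$ a.e.\ on $\{\rho>0\}$.

\begin{thm}\label{t:Ln}
If $\Psi^2_\A f$ is exact for every convex Lipschitz function $f$, then $\A$
differentiates every $g\in L^n_\loc$.
\end{thm}
{\bf Proof.} Fix a unit cube $Q$ and choose a continuous $\theta$ such that
$g_0=|g-\theta|1_Q$ has small norm in $L^n$. We may assume that $g_0\ne0$. Take
$f$ as above for $\rho=g_0^n$, so that $R=C\|g_0\|_n$. The inequality between
the arithmetic and geometric means gives
$\Delta f\ge\tr f''\,dx\ge ng_0\,dx$. If $\eta\ge1_Q$ is a standard cutoff,
then
$$\Delta f(Q)\le-\int\nabla\eta\cdot\nabla f\le C\|g_0\|_n .$$
Apply Lemma \ref{l:sand} with $\nu=\Delta f$. $\Box$

\medskip
To prove sharpness we have to bound the mass that a convex Hessian can place
near the centers of dyadic cubes at many scales simultaneously. Let $Q_l(x)$
be the dyadic cube of side $2^{-l}$ containing $x$.

\begin{lem}\label{l:pack}
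Let $f:\R^n\to\R$ be convex. For a.e.\ $x\in Q_0$ there are a number $\Lambda$
and a sequence $(\delta_l)\in\ell^n$ such that
$$\eps\,\frac{\Delta f(\eps Q_l(x))}{|\eps Q_l(x)|}\le\Lambda(\delta_l+\eps)
\qquad\text{for all } l\ge0,\ 0<\eps\le1 .$$
\end{lem}
{\bf Proof.} Let $Z_N$ consist of the points $y\in\overline{Q_0}$ for which
there is $p\in\R^n$ with
$$0\le f(y+v)-f(y)-p\cdot v\le N|v|^2\qquad\text{for }|v|\le3\sqrt n .$$
These sets are compact. By Alexandrov's theorem their union over
$N\in\mathbb N$ contains almost all of $Q_0$. Fix $N$ and consider the dyadic
cubes $Q\subset Q_0$ that meet $Z_N$. Let $z_Q$ be the center of $Q$, $r_Q$
its side, and $d_Q=\operatorname{dist}(z_Q,Z_N)\le\sqrt n\,r_Q/2$.

Take $y\in Z_N$ nearest to $z_Q$, with its vector $p$, and put
$s=d_Q+\sqrt n\,\eps r_Q$. The convex function $f-f(y)-p\cdot(\cdot-y)$ lies
between $0$ and $4Ns^2$ on $B(y,2s)$. Hence $|\nabla f-p|\le4Ns$ a.e.\ on
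$B(y,s)$, and so a.e.\ on $2\eps Q$. Let $\eta\ge1_{\eps Q}$ be a cutoff
supported in $2\eps Q$ with $|\nabla\eta|\le C/(\eps r_Q)$. Then
$$\Delta f(\eps Q)\le-\int\nabla\eta\cdot(\nabla f-p)\le CNs\,(\eps r_Q)^{n-1}.$$
For $x\in Z_N\cap Q_0$ this is the required inequality, with $\Lambda=CN$ and
$\delta_l(x)=2^ld_{Q_l(x)}$.

It remains to prove that $(\delta_l(x))\in\ell^n$ a.e. We have
$$\int_{Z_N\cap Q_0}\sum_l\delta_l(x)^n\,dx\le\sum_Qd_Q^n .$$
Let $Q\ne Q'$ be two of our cubes with $r_{Q'}\le r_Q$. The center of $Q$ does
not lie in the interior of $Q'$, so
$|z_Q-z_{Q'}|\ge r_{Q'}/2\ge d_{Q'}/\sqrt n$. Also
$d_Q\le d_{Q'}+|z_Q-z_{Q'}|$. Thus
$$d_Q+d_{Q'}\le(2\sqrt n+1)\,|z_Q-z_{Q'}| .$$
The open balls $B(z_Q,d_Q/(2\sqrt n+1))$ are therefore pairwise disjoint. They
lie in a bounded set, so $\sum d_Q^n<\infty$. $\Box$

\begin{thm}\label{t:Lnsharp}
Let $g=g^*\in L^1(0,1)\setminus L^n(0,1)$. There are a differentiation basis
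that differentiates $\nabla^2f$ for every convex $f:\R^n\to\R$, and a function
$G\ge0$, vanishing outside $Q_0$ and with $G^*\le g$, whose averages tend to
$+\infty$ at every point of $Q_0$.
\end{thm}
{\bf Proof.} \emph{Choice of the parameters.} Put $M=2^{n+3}$,
$\eps_j=M^{-j}$ and $g_j=g(2\eps_j^n)$ for $j\ge1$. Since $g$ is nonincreasing
and not in $L^n$, we have $\sum(\eps_jg_j)^n=\infty$. So there is a positive
sequence $(\alpha_j)\in\ell^{n/(n-1)}$ with $\sum\alpha_j\eps_jg_j=\infty$.
Replacing $\alpha_j$ by a small constant times $\sum_m2^{-|j-m|}\alpha_m$, we
may assume that
$$\alpha_j\le1,\qquad \tfrac12\le\alpha_{j+1}/\alpha_j\le2 .$$
Divide $\mathbb N$ into consecutive finite intervals $J_1,J_2,\dots$ with
$\sum_{j\in J_i}\alpha_j\eps_jg_j\ge i$. Given $V_i>0$ and $j\in J_i$, let
$r_j$ be the integer power of $2$ for which
\begin{equation}\label{e:rj}
2^{-n}\alpha_j\eps_jV_i<(\eps_jr_j)^n\le\alpha_j\eps_jV_i .
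\end{equation}
If $j,j+1\in J_i$, then
\begin{equation}\label{e:ratio}
\Big(\frac{r_{j+1}}{r_j}\Big)^n>\frac{M^{n-1}}{2^{n+1}}>1,\qquad
\Big(\frac{\eps_{j+1}r_{j+1}}{\eps_jr_j}\Big)^n<\frac{2^{n+1}}M=\frac14 .
\end{equation}
Choose $V_i\le2^{-i}$ successively so small that each $r_j$, $j\in J_i$, is
less than $2^{-i}$ and less than all the sides chosen for earlier intervals.
Then $r_j=2^{-l(j)}$ with distinct positive integers $l(j)$.

\emph{The basis.} For $x\in Q_0$ let $A_i(x)$ be the ball of volume $V_i$
centered at $x$, and put
$$C_j(x)=\eps_jQ_{l(j)}(x),\qquad B_i(x)=A_i(x)\cup\bigcup_{j\in J_i}C_j(x).$$
The sets $B_i(x)$ shrink to $x$ and form the basis at $x$. Outside $Q_0$ we
use centered balls. By (\ref{e:rj}),
$1\le|B_i(x)|/V_i\le1+\sum_{j\in J_i}\eps_j$, so this ratio tends to $1$.

\emph{The function $G$.} The set $E_j=\bigcup_{x\in Q_0}C_j(x)$ has measure
$\eps_j^n$. Put $G=\sup_jg_j1_{E_j}$. Given $\lambda\ge0$, let $j$ be the
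first index with $g_j>\lambda$. Then
$$|\{G>\lambda\}|\le\sum_{m\ge j}\eps_m^n\le2\eps_j^n\le|\{g>\lambda\}| ,$$
so $G^*\le g$. By (\ref{e:ratio}), the cubes $C_m(x)$ with $m\in J_i$, $m>j$,
cover at most a third of $C_j(x)$, for each $j\in J_i$. Hence
$$\int_{B_i(x)}G\ge\frac23\sum_{j\in J_i}g_j|C_j(x)|\ge\frac23\,2^{-n}\,i\,V_i ,$$
and the averages of $G$ tend to $+\infty$.

\emph{Convex functions.} Let $f$ be convex. For a.e.\ $x\in Q_0$ we have
$\nabla^2f(A_i(x))/V_i\to f''(x)$, and Lemma \ref{l:pack} applies. The norm of
a positive semidefinite matrix does not exceed its trace, so by (\ref{e:rj})
$$\frac{|\nabla^2f(B_i(x)\setminus A_i(x))|}{V_i}
\le\sum_{j\in J_i}\alpha_j\eps_j\frac{\Delta f(C_j(x))}{|C_j(x)|}
\le\Lambda\sum_{j\in J_i}\alpha_j(\delta_{l(j)}+\eps_j).$$
The indices $l(j)$ are distinct, so the series
$\sum_j\alpha_j(\delta_{l(j)}+\eps_j)$ converges by H\"older's inequality. The
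right side therefore tends to zero, and
$\nabla^2f(B_i(x))/|B_i(x)|\to f''(x)$. $\Box$

\begin{rem}
Theorems \ref{t:risharp} and \ref{t:Lnsharp} prove sharpness in the class of
all averaging systems. The examples are single averages over nonconvex sets.
We do not determine the best spaces for systems restricted to convex sets.
\end{rem}

\section{Application to the Steklov averages over convex bodies}

Let $\mathcal D$ be a nonempty family of convex bodies containing the origin,
such that $sD\in\mathcal D$ whenever $D\in\mathcal D$ and $s>0$. In this
section $sD$ means dilation about the origin. We consider the derivatives
(\ref{e:stek}) as $\diam D\to0$, $D\in\mathcal D$. The kernel $k_D$ is
continuous, is supported in $2D$, and is at most $1/|D|$.

\begin{thm}\label{t:ecc}
The convergence $\psi''_D(x)\to f''(x)$ holds a.e.\ for every convex
$f:\R^n\to\R$ if and only if
\begin{equation}\label{e:ecc}
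\sup_{D\in\mathcal D}\frac{(\diam D)^n}{|D|}<\infty .
\end{equation}
If (\ref{e:ecc}) fails, there is a convex $f\in C^1\cap W^{2,1}_\loc$ with
$\limsup\tr\psi_D''(x)=+\infty$ for a.e.\ $x\in\R^n$.
\end{thm}
{\bf Proof.} Under (\ref{e:ecc}), $k_D$ is bounded by a fixed multiple of the
normalized indicator of $B(0,2\diam D)$. For a.e.\ $x$, the total variation of
$\nabla^2f-f''(x)\,dy$ on $B(x,r)$ is $o(r^n)$. This proves the convergence.

Suppose that (\ref{e:ecc}) fails. Choose $D_j\in\mathcal D$ with
$\diam D_j=1$ and $|D_j|\to0$. Passing to a subsequence and rotating the
coordinates, we may assume that $D_j$ converges in the Hausdorff metric to a
subset of the hyperplane $\{x_n=0\}$. Let $S$ be the closed unit ball of this
hyperplane, and $\sigma$ the $(n-1)$-dimensional measure on $S$.

\emph{Step 1. The averages of $\sigma$ are large on a large set.} The function
$$F_D(x)=\int k_D(y-x)\,d\sigma(y)$$
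is continuous, has integral $\sigma(S)$, and is supported in $K_D=S-2D$. The
number $|D|^2F_D(x)$ is the $(2n-1)$-dimensional volume of
$\{(y,v)\in S\times D: y-x-v\in D\}$. These sets are parallel sections of a
convex body, so $F_D^{1/(2n-1)}$ is concave on $K_D$ by the Brunn--Minkowski
inequality \cite{Sc}. If $x_D$ is a maximum point of $F_D$, it follows that
\begin{equation}\label{e:half}
F_D\ge2^{1-2n}\frac{\sigma(S)}{|K_D|}\qquad\text{on }
H_D=\tfrac12(x_D+K_D)\subset K_D .
\end{equation}

Fix $\lambda>0$ and put $V=2^{1-2n}\sigma(S)/\lambda$. By continuity choose
$s_j>0$ such that $K_j=K_{s_jD_j}$ has volume $V$, and let $H_j=H_{s_jD_j}$.
Then $s_j\to\infty$, since otherwise a subsequence of $K_j$ would converge to
a compact subset of $\{x_n=0\}$ and its volumes would tend to zero.

The volume of a convex body is at least $1/n$ times the product of the length
of any chord and the volume of its orthogonal projection along that chord.
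Since $K_j$ has a chord of length $2s_j$, we get
$|K_j\cap B(0,R)|\le nRV/s_j\to0$ for every $R$. For $U=\bigcup H_j$ we have
$$2^{-n}V=|H_j|\le|K_j\cap B(0,R)|+|U\setminus B(0,R)| .$$
Letting $j\to\infty$ and then $R\to\infty$ shows that $|U|=\infty$. By
(\ref{e:half}) there are therefore a finite family
$\mathcal D_\lambda\subset\mathcal D$ and a compact set $H$ such that
\begin{equation}\label{e:H}
|H|\ge\lambda,\qquad \max_{D\in\mathcal D_\lambda}F_D\ge\lambda\ \text{ on }H .
\end{equation}

\emph{Step 2. Copies of $\sigma$ inside a convex Hessian.} The function
$b_0(x)=(1+|x_n|-|x|^2/2)_+$ is Lipschitz and has compact support in the open
ball $B=B(0,3)$. The function
$$b_0(x)+|x|^2/2=\max(1+|x_n|,\,|x|^2/2)$$
is convex and equals $1+|x_n|$ near $S$. Thus $\nabla^2b_0\ge-I\,dx$ and
$\Delta b_0\ge2\sigma-n\,dx$. Let $b$ and $q$ be the convolutions of $b_0$ and
$2\sigma$ with the same nonnegative mollifier. If its radius is small enough,
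then $b$ is supported in $B$,
$$|b|+|\nabla b|\le C,\qquad \nabla^2b\ge-1_BI,\qquad \Delta b\ge q-n1_B,$$
and, by (\ref{e:H}) and uniform continuity of the finitely many $F_D$,
$$\max_{D\in\mathcal D_\lambda}\int k_D(y-x)q(y)\,dy\ge\lambda\qquad\text{for }x\in H.$$

Let $\xi_m$, $m\in\mathbb Z^n$, be independent random points, with $\xi_m$
uniformly distributed in $m+Q_0$. Each point of $\R^n$ lies in at most $7^n$
of the balls $\xi_m+B$. Hence
$$u_\lambda(x)=\frac{7^n}2|x|^2+\sum_mb(x-\xi_m)$$
is smooth and convex, and $\Delta u_\lambda\ge\sum_mq(\cdot-\xi_m)$.
Consequently
\begin{equation}\label{e:big}
\max_{D\in\mathcal D_\lambda}\int k_D(y-x)\Delta u_\lambda(y)\,dy\ge\lambda
\end{equation}
whenever $x\in\bigcup_m(\xi_m+H)$. For a fixed $x$, the probability that
(\ref{e:big}) fails is at most
$$\prod_m\big(1-|(x-H)\cap(m+Q_0)|\big)\le e^{-|H|}\le e^{-\lambda}.$$

\emph{Step 3. Summation.} Take $\lambda_i=4^i$, and choose $0<r_i\le1$ with
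$r_i\diam D\le1/i$ for all $D\in\mathcal D_{\lambda_i}$. Put
$$f(x)=\sum_{i\ge1}2^{-i}f_i(x),\qquad f_i(x)=r_i^2u_{\lambda_i}(x/r_i).$$
The functions $f_i-7^n|x|^2/2$ and their gradients are uniformly bounded, so
$f$ is convex and $C^1$. The Hessians of the smooth convex functions $f_i$ are
then bounded in $L^1_\loc$, so $f\in W^{2,1}_\loc$.

Fix $x$. All the summands have nonnegative Laplacians. By (\ref{e:big}) at the
point $x/r_i$, with probability at least $1-e^{-4^i}$ there is
$D\in\mathcal D_{\lambda_i}$ for which the second Steklov average of $f$
satisfies $\tr\psi''_{r_iD}(x)\ge2^i$. By the Borel--Cantelli lemma, almost
surely this happens for all large $i$. By Fubini's theorem there is a choice
of the points $\xi_m$ for which it happens for all large $i$ at a.e.\ $x$.
$\Box$

\begin{ex}
Let $\mathcal D$ consist of the boxes $\prod[-h_i,h_i]$ with independent steps
$h_i>0$. By \cite{JMZ}, $\av{|g-g(x)|}{x+D}\to0$ a.e.\ for every $g$ locally
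in $L(\log L)^{n-1}$. Since $k_D\le2^n1_{2D}/|2D|$, the second averages also
differentiate this class. So the subdifferential of the first order is exact
for all Lipschitz functions, and that of the second order is exact for all
functions with Lipschitz gradient. By Theorem \ref{t:ecc}, however, there is a
convex $C^1$ function whose matrices $\psi_D''(x)$ are unbounded at almost
every point. In particular, the converse of Theorem \ref{t:Ln} is false.
\end{ex}

\begin{ex}
Let $n=2$, and let $\mathcal D$ consist of all rectangles centered at the
origin. A Nikodym set \cite{Gu} contains a compact set $Z$ of positive measure
such that through each $x\in Z$ passes a line meeting $Z$ only at $x$. Thin
rectangles along these lines show that the first averages do not differentiate
$1-1_Z$. Neither do the second averages, because $k_D\ge1_D/(4|D|)$. By
Corollary \ref{c:dens} there is a Lipschitz function for which
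$\varphi_D'(x)\not\to f'(x)$ on a set of positive measure. There is also a
convex function with Lipschitz gradient for which
$\psi_D''(x)\not\to f''(x)$ on a set of positive measure. Thus, without a
restriction on shapes, the conclusions of Theorems 2.1 and 3.2 of \cite{P} do
not hold even almost everywhere.
\end{ex}

\bigskip
\noindent{\bf Summary}

\medskip
A system of positive averages gives an exact subdifferential of the first
order for all Lipschitz functions precisely when it differentiates
$L^\infty$. The same condition describes exactness of the second order for
convex functions with Lipschitz gradient. Exactness for all derivatives in an
r.i.\ space $X$ forces differentiation of $\{g:g^{**}\in X\}$, and exactness
for all convex functions forces differentiation of $L^n$. Both spaces are
optimal. A dilation invariant family of convex bodies is exact for all convex
functions precisely when its eccentricity is bounded.

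\end{document}
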